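\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,framed}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{Tight Bounds on Blocking-Proof Redistribution\\ for Diffusion Auctions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A redistribution mechanism for a diffusion auction returns the revenue to the participants while keeping each of them willing to invite others. The framework of Gu et al.~\cite{gu} does this through a competition for invitations, which a group of agents can profit from calling off. We determine how much revenue can be returned if no group may raise its total rebate by more than $\gamma$ by withholding invitations. Let valuations lie in $[0,1]$ and let the sponsor have $d\ge2$ neighbours. Suppose that a truthful, non-deficit redistribution of the information diffusion mechanism retains at most $\epsilon$ in the limit, under either growth model of Gu et al. We prove that $(d+1)\epsilon+(d+3)\gamma\ge2$. For fixed $d$, asymptotic budget balance is therefore impossible at $\gamma=0$. For $d\ge5$ we give a black-box framework that attains $\epsilon=2/(d+1)$ at $\gamma=0$ on every network, and that matches the whole trade-off up to $O(1/d^2)$. Over all monotone auctions whose revenue is supported by $k$ bids, the worst-case optimum at $\gamma=0$ is exactly $k/(d+1)$ when $d\ge3k$.
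\end{abstract}

\section{Introduction}

We study a sponsor who allocates one item by auction and has no use for the proceeds. When the bidders are known in advance, this problem is well understood. With $d$ bidders, the rebates of Bailey~\cite{bailey} and Cavallo~\cite{cavallo} leave the sponsor at most a $2/d$ fraction of the Vickrey revenue. Guo and Conitzer~\cite{gc} and Moulin~\cite{moulin} reduced the fraction to $(d-1)/(2^{d-1}-1)$ and proved this optimal.

In a diffusion auction, such as the information diffusion mechanism (IDM)~\cite{idm}, the sponsor knows only her $d$ neighbours and relies on invitations to reach everyone else. Zhang et al.~\cite{zzc} introduced redistribution in this setting. Gu et al.~\cite{gu} then gave a framework, NRMF, that uses the auction as a black box. Under their assumptions on the auction, the retained revenue tends to zero if every branch is a vanishing part of the network. With $d$ balanced branches and valuations in $[0,1]$, it is at most $2/d$ in the limit. The classical results suggest that $2/d$ is far from the best possible. Indeed, on a tree one can pay the neighbours the rebates of \cite{gc,moulin}, computed from the highest bids in the branches, and retain an exponentially small amount. We know of no published lower bound beyond this classical one.

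These mechanisms are designed against an agent who withholds invitations on her own. NRMF makes siblings compete for shares, a device that Shi et al.~\cite{shi} describe, in a related scheme, as a prisoners' dilemma. Agents in a social network may well be able to negotiate, and those who lose from an invitation can pay the inviter to drop it. The rebates then work against the diffusion that the auction was built to create. We call a redistribution \emph{$\gamma$-blocking-proof} if no group can raise its total rebate by more than $\gamma$ in this way. Bribes and collusion over bids have been studied in \cite{schummer,gh}, and the effect of coalitions on the revenue of referral auctions in \cite{zt}. Our question concerns only the additional incentive to block invitations that the rebates create.

We show that this incentive is the price of any substantial improvement on $2/d$. Throughout, $d\ge2$ is fixed, valuations lie in $[0,1]$, and mechanisms are truthful and run no deficit.
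\begin{itemize}
\item If a $\gamma$-blocking-proof redistribution of IDM retains at most $\epsilon$ in the limit, under either growth model of \cite{gu}, then $(d+1)\epsilon+(d+3)\gamma\ge2$ (Theorem~\ref{thm:lower}). The mechanism need not be anonymous or black-box, and it may pay any of its unboundedly many participants.
\item For $d\ge5$ the optimum for IDM at $\gamma=0$ is exactly $2/(d+1)$, and it is attained on every network. For $0\le\gamma\le2/d$ the optimum is $2/d-\gamma\pm O(1/d^2)$. We also find the exact values at $\gamma=0$ for $d=2,3,4$ (Theorem~\ref{thm:idm}).
\item For monotone auctions whose revenue is supported by $k$ bids (Definition~\ref{def:support}) and $d\ge3k$, the best general guarantee at $\gamma=0$ is exactly $k/(d+1)$. A framework with $O(d^2)$ calls to the auction attains it (Corollary~\ref{cor:k}).
\end{itemize}
The main step of the lower bound shows that, on suitable networks, invitees cannot hold much more than $\gamma$ in total. It uses replication, in the spirit of the core convergence theorem of Debreu and Scarf~\cite{ds}. Testing rebates on bids of $0$ and $1$, and correcting Cavallo's rebate with lower order statistics, are ideas from \cite{gc,moulin}. At $\gamma=0$ our rebates never fall as the network grows, an analogue of Sprumont's population monotonicity~\cite{sprumont}.

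\section{Preliminaries}

We use the model of \cite{gu}, with valuations scaled to $[0,1]$. Agents come from a countably infinite pool. The sponsor $s$ invites a fixed set $D$ of $d\ge2$ agents, her \emph{neighbours}. The type of agent $i$ consists of a valuation $v_i$ and a finite set $r_i$ of agents whom she can invite. She may bid any value in $[0,1]$ and invite any subset of $r_i$. In a profile $\theta$ of reports, the \emph{participants} are the agents reachable from $s$ along invitations, and their number $n$ is finite. Participants outside $D$ are \emph{invitees}.

Agent $i$ is a \emph{critical ancestor} of $j\ne i$ if every path from $s$ to $j$ contains $i$. Let $T_i$ consist of $i$ and all agents of whom she is a critical ancestor. The maximal sets $T_i$ partition the participants and are called \emph{branches}. Each neighbour heads her own branch. If the network is not a tree, there may be other branches as well.

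A mechanism specifies allocations $\pi_i(\theta)\in\{0,1\}$, with sum at most $1$, and payments $x_i(\theta)$. These vanish for non-participants and depend only on the participants' identities and reports. The utility of $i$ is $\pi_iv_i-x_i$. The mechanism is \emph{incentive compatible} (IC) if reporting $(v_i,r_i)$ is a dominant strategy, \emph{individually rational} (IR) if a truthful bid never gives negative utility, and \emph{non-deficit} (ND) if the total payment is never negative.

The input auction $\mathcal M^a=(\pi,x^a)$ is always assumed to be IC, IR and ND. Its revenue $S^a(\theta)=\sum_ix_i^a(\theta)$ thus lies in $[0,1]$. We write $\theta[X]$ for $\theta$ with the bids of the agents in $X$ set to $0$ and all invitations kept, and abbreviate to $\theta[i]$ and $\theta[i,j]$.

\begin{definition}
A \textbf{redistribution} of $\mathcal M^a$ is a mechanism with allocation $\pi$ and payments $x_i^a-R_i$, where the \textbf{rebates} $R_i$ are non-negative. It is \textbf{feasible} if it is IC and ND. Its \textbf{residual} is $S(\theta)=S^a(\theta)-\sum_iR_i(\theta)$.
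\end{definition}

A redistribution is automatically IR. For IDM, allowing negative rebates subject to IC and IR would add no mechanisms (Proposition~\ref{prop:sign}).

A \emph{growing network} is a sequence of profiles $\theta^1,\theta^2,\dots$ in which bids stay fixed, invitations are only added, and $n\to\infty$. Following \cite{gu}, it is \emph{evenly growing} if its largest branch has size $o(n)$. It is a \emph{branch-independent growing tree} if every network in it is a tree and each branch has size $(1/d+o(1))n$.

\begin{definition}
A redistribution is \textbf{$\epsilon$-asymptotically budget-balanced} ($\epsilon$-ABB) on a class of growing networks if $\limsup_q S(\theta^q)\le\epsilon$ for every member of the class.
\end{definition}

No uniform rate of convergence is demanded, which makes our lower bound stronger.

\begin{definition}
A redistribution is \textbf{$\gamma$-blocking-proof} if
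\[
\sum_{i\in K}R_i(\theta')\le\sum_{i\in K}R_i(\theta)+\gamma
\]
whenever $K$ is a set of participants of $\theta'$, and $\theta'$ arises from $\theta$ when members of $K$ withdraw some invitations. For $\gamma=0$ we call it \textbf{blocking-proof}.
\end{definition}

Thus a coalition with side payments gains at most $\gamma$ more from blocking than it would in the auction alone.

Our main example is IDM~\cite{idm}, which is IC, IR and ND. Let $z_m$ be a highest bidder, with ties broken in a fixed order, and let $z_1,\dots,z_{m-1}$ be her critical ancestors, starting from the sponsor's side. Let $p_l$ be the highest bid outside $T_{z_l}$. The winner $z_w$ is the first $z_l$ with $l<m$ who bids $p_{l+1}$, or $z_m$ if there is none. She pays $p_w$, and each $z_l$ with $l<w$ receives $p_{l+1}-p_l$. The revenue is $p_1$, that is,
\begin{equation}\label{eq:idm}
S^a(\theta)=\max\{\min(v_x,v_y): x\text{ and }y\text{ lie in different branches}\}.
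\end{equation}

Before turning to the bounds, we show that NRMF is far from blocking-proof. Only the following features of it are needed.

\begin{framed}
\noindent\textbf{NRMF~\cite{gu}, with parameter $0<\alpha<1$}
\begin{enumerate}
\item A branch with $n'$ agents gets non-negative shares that sum to $n'/n$. The share of its head is $\alpha n'/n+(1-\alpha)/(n-n'+1)$.
\item An agent's rebate is her share times the revenue of the auction when everyone in her branch reports $(0,\emptyset)$.
\end{enumerate}
\end{framed}

\begin{proposition}
For $d\ge3$ and every $\alpha$, NRMF applied to IDM is not $\gamma$-blocking-proof for any $\gamma<1/4$.
\end{proposition}
\begin{proof}
Let all bids be $1$, so that on a tree the rebates equal the shares. First let each neighbour invite $L$ agents of her own. As $L\to\infty$, the neighbours' total rebate tends to $\alpha$. It is $1$ if none of them invites anyone. Hence $\gamma\ge1-\alpha$.

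Next let one neighbour invite a single agent $y$, who invites $L$ agents. The coalition of $y$ and the other $d-1$ neighbours receives at most $1-\alpha+o(1)$. If $y$ invites nobody, it receives at least $(d-1)/(d+1)\ge1/2$. Hence $\gamma\ge1/2-(1-\alpha)$. Adding the two bounds gives $2\gamma\ge1/2$.
\end{proof}

\section{Blocking-Proof Redistribution for Diffusion Auctions}

We first ask how much money invitees can hold. We then derive the lower bound and give a framework that matches it. The lower bound needs only the following property of the auction.

\begin{definition}
An auction has \textbf{threshold $k$} if, whenever all bids are $0$ or $1$,
\begin{itemize}
\item its revenue is $1$ if at least $k$ branches contain a bid of $1$, and
\item its revenue is $0$ if fewer than $k$ participants bid $1$.
\end{itemize}
\end{definition}

By \eqref{eq:idm}, IDM has threshold $2$. So does every auction whose revenue lies between that of IDM and the second-highest bid.

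\subsection{Rebates in a Replicated Network}

We start with a standard consequence of Myerson's payment identity~\cite{myerson}.

\begin{lemma}\label{lem:own}
In a feasible redistribution, $R_i$ does not depend on the bid of $i$, and $R_i(\theta)\le S^a(\theta[i])$.
\end{lemma}
\begin{proof}
Fix everything except $v_i$. In an IC mechanism, the truthful utility of $i$ satisfies $U(v)=U(0)+\int_0^v\pi_i(z)\,dz$. The auction and the redistribution have the same allocation, so the difference $R_i$ of the two utilities is constant in $v_i$. By ND and the non-negativity of the other rebates, $R_i(\theta)=R_i(\theta[i])\le S^a(\theta[i])$.
\end{proof}

Our networks are built from one of two kinds of \emph{module}.
\begin{itemize}
\item A \emph{tree module} has $d$ relays and $d$ leaves. The $j$-th neighbour invites the $j$-th relay, who invites the $j$-th leaf.
\item A \emph{mesh module} has two relays and one leaf. Every neighbour invites both relays, and both relays invite the leaf.
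\end{itemize}
Relays bid $0$ and leaves bid $1$. Fix disjoint modules $M_1,M_2,\dots$ of one kind. For a finite set $J$ of indices and $H\subseteq D$, let $\theta(J,H)$ be the profile that contains the modules indexed by $J$, in which the neighbours in $H$ bid $1$ and the other neighbours bid $0$. With tree modules there are $d$ branches of equal size. With mesh modules every participant forms a branch by herself.

\begin{lemma}\label{lem:rep}
Consider a feasible $\gamma$-blocking-proof redistribution, a probability distribution $\mu$ on the subsets of $D$, and $\delta>0$. There are finite sets $J_1\subsetneq J_2\subsetneq\cdots$, with $J_1$ as large as we wish, such that for every $q$,
\[
\mathbb E_{H\sim\mu}\sum_{i\notin D}R_i(\theta(J_q,H))\le\gamma+2\delta+\frac1q .
\]
\end{lemma}
\begin{proof}
Let $W(J)\in[0,1]$ be the expected total rebate in $\theta(J,H)$, and let $A(J)$ be the part of it that goes to $D$. Put
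\[
W_m=\sup\{W(J): J\subseteq\{m,m+1,\dots\},\ m\le|J|<\infty\}.
\]
This sequence is non-increasing, so it has a limit $W_\infty$. Choose $m$, as large as we wish, with $W_m\le W_\infty+\delta$. Since $W_{m'}\ge W_\infty$ for all $m'$, we can successively choose disjoint finite sets $I_1,I_2,\dots\subseteq\{m,m+1,\dots\}$, each of size at least $m$, with $W(I_l)\ge W_\infty-\delta$. Let $J_q=I_1\cup\dots\cup I_q$. Then $W(J_q)\le W_\infty+\delta$.

In $\theta(J_q,H)$ the invitees form $q$ groups, one for each $I_l$. Some group $l$ has expected total rebate at most $1/q$. Consider the coalition of $D$ and this group. When the neighbours withdraw their invitations to all other groups, the profile becomes $\theta(I_l,H)$, and the coalition collects every rebate. Taking expectations in the blocking condition gives
\[
W_\infty-\delta\le W(I_l)\le A(J_q)+\frac1q+\gamma .
\]
Therefore $W(J_q)-A(J_q)\le\gamma+2\delta+1/q$.
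\end{proof}

\subsection{The Lower Bound}

The idea is easiest to see for IDM with $\gamma=0$. Once high bidders have been invited through many modules, Lemma~\ref{lem:rep} leaves the neighbours as the only possible recipients, so on average they get about $1/d$ each. Suppose that two neighbours bid high and the relays block the leaves. These two neighbours now determine the revenue and get no rebate. Their former shares cannot be passed to anyone else, because the recipients would pay the relays to block.

\begin{theorem}\label{thm:lower}
Let $\mathcal M^a$ have threshold $k$, where $1\le k\le d$. Suppose that a feasible $\gamma$-blocking-proof redistribution of $\mathcal M^a$ is $\epsilon$-ABB on branch-independent growing trees, or is $\epsilon$-ABB on evenly growing networks. Then
\[
(d+1)\,\epsilon+(d+k+1)\,\gamma\ \ge\ k .
\]
\end{theorem}
\begin{proof}
Use tree modules in the first case and mesh modules in the second. Fix $\delta>0$. Apply Lemma~\ref{lem:rep} with $|J_1|\ge k$ and with $\mu$ uniform on the subsets of $D$ of size $k-1$. Every $\theta(J_q,H)$ has revenue $1$.

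For $|H|\in\{k-1,k\}$, obtain $\theta'(J_q,H)$ from $\theta(J_q,H)$ as follows.
\begin{itemize}
\item If $|H|=k$, the relays withdraw their invitations to all leaves.
\item If $|H|=k-1$, they withdraw their invitations to all leaves but one. The remaining leaf is chosen once and for all in a module of $J_1$. With tree modules, it is chosen below a neighbour outside $H$.
\end{itemize}
In $\theta'(J_q,H)$ exactly $k$ participants bid $1$, and they lie in different branches. The revenue is thus $1$, and it drops to $0$ if any member of $H$ bids $0$. By Lemma~\ref{lem:own}, the members of $H$ get no rebate.

For each of these finitely many $H$, the sequence $\theta'(J_q,H)$, $q=1,2,\dots$, is a growing network of the relevant class. So for all large $q$ and all these $H$, the participants outside $H$ receive at least $1-\epsilon-\delta$ in $\theta'(J_q,H)$. They include all the relays, so they form a coalition that can carry out the withdrawal. As rebates are non-negative, we obtain
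\begin{equation}\label{eq:key}
\sum_{i\notin H}R_i(\theta(J_q,H))\ge1-\epsilon-\gamma-\delta
\qquad\text{for }|H|\in\{k-1,k\}.
\end{equation}

Let $w$ be the average of $R_i(\theta(J_q,H))$ over all pairs with $|H|=k-1$ and $i\in D\setminus H$. Adding $i$ to $H$ does not change her rebate, by Lemma~\ref{lem:own}. Hence $w$ is also the average over all pairs with $|H|=k$ and $i\in H$.

For $|H|=k$, inequality \eqref{eq:key} and ND leave at most $\epsilon+\gamma+\delta$ for the members of $H$. Averaging gives
\[
kw\le\epsilon+\gamma+\delta .
\]
For $|H|=k-1$, average \eqref{eq:key} and bound the invitees' part by Lemma~\ref{lem:rep}. This gives
\[
(d-k+1)\,w\ge1-\epsilon-2\gamma-3\delta-\frac1q .
\]
Eliminate $w$, let $q\to\infty$, and then let $\delta\to0$. The result is $(d-k+1)(\epsilon+\gamma)\ge k(1-\epsilon-2\gamma)$, which is the claim.
\end{proof}

The proof uses the blocking condition only between networks that are as large as we wish and that both have revenue $1$. At revenue $1$, IR forces every agent's utility in the auction to be $0$. The coalitions above therefore gain actual utility, and all of the gain comes from the redistribution.

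If the residual must be small on small networks too, then four invitees already force the leading term.

\begin{proposition}
Let $\mathcal M^a$ have threshold $2$. Suppose that, on profiles with at most $d+4$ participants, a feasible redistribution is $\gamma$-blocking-proof and has residual at most $\epsilon$. Then $\epsilon+\gamma\ge\frac{2(d-1)}{d(d+3)}$.
\end{proposition}
\begin{proof}
Put $\eta=\epsilon+\gamma$. Let all neighbours invite two relays who bid $0$, and let each relay invite her own leaf who bids $1$. With neighbours bidding $0$ or $1$, let $w_h$ be the average rebate of a neighbour when exactly $h$ other neighbours bid $1$. ND gives $w_0\le1/d$. When two neighbours bid $1$, the argument for \eqref{eq:key} gives $2w_1\le\eta$.

When one neighbour bids $1$, the neighbours can drop either relay and the revenue remains $1$. Thus $D$ together with either relay--leaf pair receives at least $1-\eta$. All rebates sum to at most $1$, so $D$ receives at least $1-2\eta$. Hence $1-2\eta\le w_0+(d-1)w_1\le1/d+(d-1)\eta/2$, which rearranges to the claim.
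\end{proof}

\subsection{Neighbour-based Redistribution Framework}

Lemma~\ref{lem:rep} suggests paying rebates to the neighbours only. Our framework does so for the following class of auctions. The second condition plays the role that revenue invariance plays in \cite{gu}.

\begin{definition}\label{def:support}
Let $k\ge1$. An auction is \textbf{$k$-supported} if the following hold.
\begin{itemize}
\item Its revenue never falls when bids are raised or invitations are added.
\item Every profile has a \textbf{support}: a set $C$ of at most $k$ participants and a set $C'\subseteq D$ with $|C'|\le|C\setminus D|$, such that the revenue is unchanged when all bids outside $C$ are set to $0$ and all neighbours outside $C'$ withdraw all their invitations.
\end{itemize}
\end{definition}

In words, $k$ bids account for the revenue, and each invitee among them needs just one neighbour to bring her in. A support \emph{involves} the neighbours in $(C\cap D)\cup C'$, of whom there are at most $k$.

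Let $\bar\theta$ be $\theta$ with the invitations of all agents withdrawn, so that only $D$ participates. Let $\theta^{\setminus i}$ be $\theta$ with only the invitations of $i$ withdrawn.

\begin{framed}
\noindent\textbf{Neighbour-based Redistribution Framework (NBRF)}

\smallskip
\noindent\textsc{Input}: a $k$-supported auction $\mathcal M^a$ with $k<d$, a profile $\theta$, and $\lambda\in[0,1]$.
\begin{enumerate}
\item Run $\mathcal M^a$ on $\theta$. For each $i\in D$, let $S_i=S^a(\theta[i])$.
\item Let $E_i$ be $S^a(\bar\theta[i])$ minus the $k$-th smallest of the numbers $S^a(\bar\theta[i,j])$, $j\in D\setminus\{i\}$.
\item Let $B_{ij}=S^a(\theta^{\setminus i}[i,j])$. Let $F_i$ be the sum of the $k$ largest of the numbers $S_i-B_{ij}$, $j\in D\setminus\{i\}$.
\item Set
\[
R_i^{(0)}=\frac1{d+1}\Bigl(S_i+\frac{E_i}{d-k}\Bigr),\qquad
R_i^{(1)}=\frac{dS_i+F_i}{d^2+2k^3}.
\]
\item Let $R_i=(1-\lambda)R_i^{(0)}+\lambda R_i^{(1)}$ for $i\in D$, and $R_i=0$ otherwise.
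\end{enumerate}
\noindent\textsc{Output}: the allocation of $\mathcal M^a$ and the payments $x_i^a(\theta)-R_i$.
\end{framed}

NBRF makes $O(d^2)$ calls to the auction. Intuitively, $R^{(0)}$ divides the revenue into $d+1$ parts. There is one for each neighbour, and a spare part that is paid out in full when $k$ neighbours forfeit theirs. The rule $R^{(1)}$ passes nearly all forfeited parts to the other neighbours, at the cost of some incentive to block.

\begin{theorem}\label{thm:ic}
For a $k$-supported auction and $d>k$, NBRF is IR, IC and $(\lambda k/d)$-blocking-proof. For $\lambda=0$, no rebate falls when any invitation is added.
\end{theorem}
\begin{proof}
By monotonicity, $E_i\ge0$ and $0\le B_{ij}\le S_i\le1$. Hence $0\le F_i\le k$ and $R_i\ge0$, which gives IR.

None of $S_i$, $E_i$ and $B_{ij}$ depends on the bid of $i$. Only $S_i$ depends on her invitations, and it is non-decreasing in them. Since $F_i$ equals $kS_i$ minus the $k$ smallest $B_{ij}$, no misreport raises $R_i$. No misreport raises her utility in the auction either, so NBRF is IC.

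The number $S_i$ is non-decreasing in everybody's invitations, and $E_i$ is independent of them. Thus $R_i^{(0)}$ never rises when invitations are withdrawn, and $R_i^{(1)}$ can rise only through $F_i$, by at most $k/d^2$. Summing over at most $d$ neighbours proves the remaining claims.
\end{proof}

\begin{theorem}\label{thm:budget}
For a $k$-supported auction and $d\ge3k$, the residual of NBRF satisfies, on every profile,
\[
0\le S(\theta)\le\Bigl((1-\lambda)\frac{k}{d+1}+\lambda\frac{3k^3}{d^2}\Bigr)S^a(\theta).
\]
\end{theorem}
\begin{proof}
By linearity it suffices to treat $\lambda=0$ and $\lambda=1$. We write each rebate as an integral over levels $t\ge0$, starting from $S_i=\int\mathbf 1[S_i>t]\,dt$. Every simulated revenue is at most $S^a(\theta)$, so levels $t\ge S^a(\theta)$ contribute nothing.

Fix $t<S^a(\theta)$ and a support $(C,C')$ of $\theta$. Let
\[
P=\{i\in D:S_i\le t\},\qquad p=|P|.
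\]
If $i\notin C$, then $S_i=S^a(\theta)$. Hence $P\subseteq C$ and $p\le k$.

\medskip\noindent\emph{The case $\lambda=0$.}
Call $Y\subseteq D$ \emph{sufficient} if $S^a(\bar\theta[D\setminus Y])>t$. Supersets of sufficient sets are sufficient. Taking a support of $\bar\theta[D\setminus Y]$ shows that every minimal sufficient set $Y$ has at most $k$ members.

We have $E_i=\int e_i(t)\,dt$, where $e_i(t)$ is the indicator that $S^a(\bar\theta[i])>t$ and that $S^a(\bar\theta[i,j])\le t$ for at least $k$ neighbours $j\ne i$. This says that some minimal sufficient set avoids $i$, and that all such sets have at least $k$ members in common. Equivalently, exactly one minimal sufficient set avoids $i$, and it has size $k$.

Let $e=\sum_{i\in D}e_i(t)$. If there is no sufficient set, then $e=0$. If there is exactly one minimal sufficient set, then $e=d-k$ when it has size $k$, and $e=0$ otherwise. If there are two distinct minimal sufficient sets, then every $i$ with $e_i(t)=1$ lies in their union, so
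\begin{equation}\label{eq:count}
e\le2k\le d-k .
\end{equation}
The total rebate at level $t$ is
\[
\frac1{d+1}\Bigl(d-p+\frac e{d-k}\Bigr),
\]
which is therefore at most $1$.

If $p\le k-1$, this total is at least $(d-k+1)/(d+1)$. If $p=k$, then $C=P\subseteq D$ and so $C'=\emptyset$. The definition of a support then shows that $P$ is sufficient. Every sufficient set contains $P$, since $S^a(\bar\theta[i])\le S_i\le t$ for $i\in P$. Thus $e=d-k$, and the total equals $(d-k+1)/(d+1)$. Integrating over $t$ proves this case.

\medskip\noindent\emph{The case $\lambda=1$.}
Let $c_i(t)$ be the smaller of $k$ and the number of $j\in D\setminus\{i\}$ with $B_{ij}\le t$. Then $F_i=\int\mathbf 1[S_i>t]\,c_i(t)\,dt$, and the total rebate at level $t$ is
\[
\frac1{d^2+2k^3}\sum_{i\in D\setminus P}\bigl(d+c_i(t)\bigr).
\]
For $i\notin P$ and $j\in P$ we have $B_{ij}\le S_j\le t$, so $c_i(t)\ge p$. The sum is thus at least $(d-p)(d+p)\ge d^2-k^2$.

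For each $j\in(C\cap D)\setminus P$, choose a support of $\theta[j]$. Let $X$ be the set of neighbours involved in one of these supports or in $(C,C')$. Then $|X|\le k^2+k$. Take distinct $i,j\in D\setminus P$ with $i\notin X$. If $j\notin C$, the support of $\theta$ gives $B_{ij}=S^a(\theta)>t$. If $j\in C$, the support of $\theta[j]$ gives $B_{ij}=S_j>t$. Hence $c_i(t)=p$ for all $i\in D\setminus(P\cup X)$, and the sum is at most $d^2-p^2+k|X|\le d^2+2k^3$.

The total at level $t$ therefore lies between $1-3k^3/d^2$ and $1$. Integrating over $t$ completes the proof.
\end{proof}

\section{Instances of the Bounds}

We first apply the results to IDM.

\begin{lemma}\label{lem:idm}
IDM is $2$-supported.
\end{lemma}
\begin{proof}
Two participants $x\neq y$ lie in different branches exactly when no single agent meets every path from $s$ to $\{x,y\}$. By Menger's theorem, this holds exactly when there are paths from $s$ to $x$ and from $s$ to $y$ that share only $s$. Adding invitations preserves such paths, so the revenue \eqref{eq:idm} is monotone in invitations. It is clearly monotone in bids.

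Let $C=\{x,y\}$ attain the maximum in \eqref{eq:idm}, and take two such paths. Shorten each path so that it goes from $s$ directly to the last neighbour on it. Let $C'$ contain this neighbour for each path that ends at an invitee. Both paths survive when the neighbours outside $C'$ withdraw their invitations. Hence $(C,C')$ is a support.
\end{proof}

\begin{proposition}\label{prop:sign}
In every IC and IR mechanism with the allocation of IDM, each agent pays at most her IDM payment.
\end{proposition}
\begin{proof}
Let $R_i$ be the IDM payment of $i$ minus her payment in the mechanism. As in Lemma~\ref{lem:own}, it is independent of her bid. An agent of type $(0,\emptyset)$ has utility $0$ in IDM. So IR gives $R_i\ge0$ whenever $i$ invites nobody.

Now let $v_i=1$. Her utility in IDM is $0$ if a critical ancestor takes the item, and is otherwise $1$ minus the highest bid outside $T_i$. If that bid is $1$, her utility is $0$ in both cases. If it is smaller, the highest bidder lies in $T_i$, and the case is determined by her critical ancestors and by the bids outside their sets $T_u$ and outside $T_i$. None of this depends on her invitations: a simple path to $i$ uses none of them, and a path that avoids $i$ or one of her critical ancestors uses none either. Her utility in IDM is thus independent of her invitations. By IC, $R_i$ is at least its value when she invites nobody.
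\end{proof}

Fix one of three classes: branch-independent growing trees, evenly growing networks, or all growing networks. Let $\epsilon^*(d,\gamma)$ be the infimum of all $\epsilon$ for which some feasible $\gamma$-blocking-proof redistribution of IDM is $\epsilon$-ABB on the class.

\begin{theorem}\label{thm:idm}
For each of the three classes,
\[
\epsilon^*(2,0)=1,\qquad\epsilon^*(3,0)=\frac23,\qquad\epsilon^*(4,0)=\frac37,\qquad
\epsilon^*(d,0)=\frac2{d+1}\quad(d\ge5).
\]
Moreover, for $d\ge5$ and $0\le\gamma\le2/d$,
\[
\frac2d-\gamma-\frac6{d^2}\ \le\ \epsilon^*(d,\gamma)\ \le\ \frac2d-\gamma+\frac{24}{d^2}.
\]
Each upper bound is achieved on every profile, even as a fraction of the revenue.
\end{theorem}
\begin{proof}
\emph{The case $d\ge5$.} The proof of Theorem~\ref{thm:budget} uses $d\ge3k$ only in \eqref{eq:count}. For IDM, the minimal sufficient sets are the pairs of neighbours who bid above $t$. If there are several, then $e=3$ when exactly three neighbours bid above $t$, and $e=0$ otherwise. So $e\le d-2$, and that theorem holds for IDM whenever $d\ge5$. Lemma~\ref{lem:idm} and Theorems~\ref{thm:ic} and~\ref{thm:budget}, with $\lambda=\gamma d/2$, now give both upper bounds. Theorem~\ref{thm:lower} gives $\epsilon\ge2/(d+1)$ at $\gamma=0$. In general it gives $\epsilon+\gamma\ge2/(d+3)\ge2/d-6/d^2$.

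\medskip\noindent\emph{Upper bounds for $d\le4$.} For $d=2$, pay no rebates. For $d=3$, pay each neighbour $S_i/3$. Every $S_i$ is at most $S^a(\theta)$, and at least one equals it, so the residual lies between $0$ and $\frac23S^a(\theta)$.

For $d=4$, let $b_i\ge b_i'$ be the second- and third-highest bids among the other three neighbours, and pay neighbour $i$
\[
R_i=\frac{4S_i+2b_i-3b_i'}{21}.
\]
This is non-negative because $S_i\ge b_i\ge b'_i$. Levels $t\ge S^a(\theta)$ contribute nothing. At a level $t<S^a(\theta)$, let $h$ neighbours bid above $t$. By \eqref{eq:idm}, every other neighbour has $S_i>t$. This gives the following totals.
\[
\begin{array}{c|ccccc}
h&0&1&2&3&4\\\hline
21\times\text{total rebate at level }t&16&12\text{ or }16&12,\ 16\text{ or }20&21&12
\end{array}
\]
The residual thus lies between $0$ and $\frac37S^a(\theta)$. In all three rules, each rebate is independent of the agent's own bid and non-decreasing in all invitations. The rules are therefore IC and blocking-proof.

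\medskip\noindent\emph{Lower bounds for $d\le4$.} Repeat the proof of Theorem~\ref{thm:lower} with $\gamma=0$ and with $\mu$ uniform on all subsets of $D$. For every $H$, the invitees in $\theta(J_q,H)$ then receive at most $2^d(2\delta+1/q)$. Write $o(1)$ for terms that vanish as $q\to\infty$ and then $\delta\to0$. Let $w_h$ be the average rebate of a neighbour in these profiles when exactly $h$ other neighbours bid $1$.

By \eqref{eq:key}, for $|H|=2$ the neighbours outside $H$ receive at least $1-\epsilon-o(1)$. For $d=2$ there are none, so $\epsilon\ge1$. For $d=3$ we get $w_2\ge1-\epsilon-o(1)$, while ND at $H=D$ gives $3w_2\le1$. So $\epsilon\ge2/3$.

For $d=4$ we get $2w_2\ge1-\epsilon-o(1)$. The growing network $\theta(J_q,D)$ belongs to the class, so $4w_3\ge1-\epsilon-o(1)$. ND at $|H|=3$ gives $3w_2+w_3\le1$. Hence $\frac74(1-\epsilon)\le1$, that is, $\epsilon\ge3/7$.
\end{proof}

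For $d\le4$ these are the classical values $(d-1)/(2^{d-1}-1)$. From $d=5$ on, the possibility of blocking is the binding constraint, and the optimum decays like $1/d$ instead of exponentially.

Our second instance is the \emph{quorum sale} with quorum $k$ and price $\rho\in(0,1]$. Order the participants by distance from $s$, breaking ties in a fixed order. If at least $k$ of them bid $\rho$ or more, the first of these buys the item at price $\rho$. Otherwise there is no sale. For $k=1$ this is a fixed-price sale.

An agent's invitations do not affect who precedes her, and can only help to meet the quorum. She therefore faces an offer at price $\rho$ whose availability is independent of her bid and monotone in her invitations. So the sale is IC, IR and ND. Its revenue is monotone in bids and invitations. If there is a sale, a support consists of $k$ willing buyers together with the last neighbour on a path to each invitee among them. Otherwise the empty pair is a support. The auction is thus $k$-supported, and for $\rho=1$ it has threshold $k$. Theorems~\ref{thm:lower}--\ref{thm:budget} give the following.

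\begin{corollary}\label{cor:k}
Let $d\ge3k$. Every $k$-supported auction has a feasible blocking-proof redistribution with residual at most $\frac k{d+1}S^a(\theta)$ on every profile. There is a $k$-supported auction for which no feasible blocking-proof redistribution is $\epsilon$-ABB with $\epsilon<k/(d+1)$, either on branch-independent growing trees or on evenly growing networks.
\end{corollary}

\section{Discussion and Conclusion}

We asked how far the guarantees of Gu et al.\ can be improved without rewarding groups for blocking invitations. For IDM with $d\ge5$ neighbours, the bound $2/d$ improves to $2/(d+1)$, with no assumption on the network, and no further. Up to $O(1/d^2)$, every further reduction of the worst-case residual creates an equal reward for blocking. Without such a reward, the worst-case residual vanishes only as the sponsor's own neighbourhood grows. Adding invitees does not achieve this, even when none of them has a critical ancestor.

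The bounds are worst-case over valuations, and they concern coalitions that may be large and may exchange side payments. Blocking-proofness does not address joint misreports of bids, and it does not remove incentives to collude that are already present in the auction. Two questions remain open: the exact second-order term of the trade-off for $\gamma>0$, and the best asymptotic residual when coalitions have bounded size.

\end{document}
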